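# Extinction or Growth in Poisson Time-Since-Infection Models: A Short Route to the Asymptotics of the Composite Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

## Summary

Shi, Zhou and Huang (2024) state that the maximum composite likelihood estimator in their time-since-infection model is strongly consistent, and asymptotically normal on the non-extinction set. The model has Poisson incidence, a finite infectious period, known delay distributions, and a first-order autoregression for the log reproduction number. We prove their normality theorem, as stated, in a few lines. The proof also shows that the statement is vacuous, because its ergodicity condition forces almost sure extinction. We therefore add two results that apply to surviving epidemics. Their non-singularity, Lindeberg and smoothness conditions alone give asymptotic normality of a local maximizer. For bounded covariates, positive infectiousness weights, a stable autoregression and well-conditioned information, the global maximizer over a compact set is strongly consistent on survival. It is also asymptotically normal there if the true parameter is interior and the non-singularity condition holds. No martingale central limit theorem is invoked.

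*Key words:* Asymptotic normality; Composite likelihood function; Extinction; Instantaneous reproduction number.

## 1. Introduction

Confidence intervals for the effect of a risk factor on disease transmission usually rest on a normal approximation. Justifying it takes some care, because only one epidemic is observed, and that epidemic may die out or grow without bound.

Time-since-infection (TSI) models go back to Kermack and McKendrick (1927). Fraser (2007) and Cori and others (2013) made them a standard way to estimate reproduction numbers. Shi and others (2022) studied a regression version, and obtained normality for a root of the quasi-score from Theorem 3 of Kaufmann (1987). Shi, Zhou and Huang (2024), hereafter SZH, added hospital admissions through a composite likelihood. Their main asymptotic result is Theorem 4, on normality, which builds on Theorem 3, on consistency. Their argument sums over latent admission times, proves consistency by compactness, and then applies Theorems 2.23 and 3.2 of Hall and Heyde (1980), referring to Shi and others (2022) for details. We know of no other proof.

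This paper replaces that chain with the Poisson generating function. We have three aims:

1. Prove SZH's Theorem 4 with no added assumption. We do so by showing that their ergodicity condition rules out survival (Theorem 1).
2. Prove the same limit law without their ergodicity and uniform integrability conditions, for a local maximizer (Theorem 2).
3. Recover consistency and normality of the global maximizer on survival, with a stable-design condition in place of ergodicity and, for normality, an interior true parameter (Theorem 3).

The complete proof of SZH's theorem consists of Lemma 1 and the short deduction of Theorem 1. The other results are included because a vacuous theorem cannot support inference.

Several ideas are borrowed. Lemma 1 is a time-averaged form of the extinction-or-explosion principle for populations (Jagers, 1992). Proving a central limit theorem with a stopped complex martingale is classical (McLeish, 1974; Jacod and Shiryaev, 2003, Chapter VIII), as is imposing the Lindeberg condition on single events (Rebolledo, 1980). The local argument in Theorem 2 is the standard one of Sweeting (1980) and Kaufmann (1987). The matrix inequality in Lemma 2 is a form of the polar factor bound of Li (1997). The consistency proof compares noise with signal as in Wu (1981); see Jacob (2010) for that approach to branching processes. Our contribution is to identify the conflict between ergodicity and survival in this model, and to give short proofs that avoid it.

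## 2. Methods

We recall the model and then reduce its composite likelihood to a Poisson likelihood.

### 2.1 Model and Notations

Let $I_r$ and $H_r$ count the infections and hospital admissions on day $r$, and let $\mathcal F_r$ be the incidence history through day $r$. The values $I_0$ and $R_0>0$ are given, and $I_r=0$ for $r<0$. For $r\ge1$,

$$
I_r\mid\mathcal F_{r-1}\sim\text{Poisson}(R_r\Lambda_r),\qquad \Lambda_r=\sum_{s=1}^{\eta}\omega_sI_{r-s},\qquad \log R_r=Z_r^T\beta+\theta_0+\theta_1\log R_{r-1}. \tag{2.1}
$$

Each infected person is independently admitted after $s$ days with probability $\tilde\omega_s$, $0\le s\le\tilde\eta$, and is otherwise never admitted. As in SZH's proofs of their Theorems 3 and 4, the infectious period $\eta$ is finite and the weights $\omega_s,\tilde\omega_s\ge0$ are known. We need only that the covariate $Z_r$ be $\mathcal F_{r-1}$-measurable, so random covariates may be added to the filtration.

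The parameter is $\gamma=(\beta,\theta_0,\theta_1)$, and its true value $\gamma_0$ lies in a compact set $\Gamma$. Write

$$
\mu_r=R_r(\gamma_0)\Lambda_r,\qquad \varepsilon_r=I_r-\mu_r,\qquad N_t=\sum_{r=1}^t\mu_r .
$$

The non-extinction set is $\mathcal S=\{I_r>0\text{ for infinitely many }r\}$. Our main tool is the identity

$$
\mathbb E(z^{I_r}\mid\mathcal F_{r-1})=e^{\mu_r(z-1)},\qquad z\in\mathbb C. \tag{2.2}
$$

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathbf I$ for the identity matrix. Matrix square roots are symmetric.

### 2.2 Composite Likelihood Function

Each factor of the composite likelihood splits as

$$
\mathbb P(H_r,I_r\mid\mathcal F_{r-1})=\mathbb P(I_r\mid\mathcal F_{r-1})\,\mathbb P(H_r\mid I_r,\mathcal F_{r-1}).
$$

The last term is the law of a sum of independent $\text{Binomial}(I_{r-s},\tilde\omega_s)$ variables, so it does not involve $\gamma$. Up to an additive term free of $\gamma$, the composite log-likelihood is therefore

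$$
\ell_t(\gamma)=\sum_{r=1}^t\{I_r\log R_r(\gamma)-R_r(\gamma)\Lambda_r\}.
$$

SZH reach the same expression by summing over the latent admission counts.

## 3. Inference

### 3.1 Estimation

Let $\hat\gamma_t$ maximize $\ell_t$ over $\Gamma$. With $g_r=\nabla\log R_r(\gamma_0)$, the score and the conditional information at $\gamma_0$ are

$$
U_t=\sum_{r=1}^t g_r\varepsilon_r,\qquad V_t=\sum_{r=1}^t\operatorname{Cov}(g_r\varepsilon_r\mid\mathcal F_{r-1})=\sum_{r=1}^t\mu_rg_rg_r^T .
$$

Let $G\sim N(0,\mathbf I)$. An estimator $\gamma_t$ is *asymptotically normal on $\mathcal S$* if, for every bounded continuous $f$,

$$
\mathbb E\big[\mathbf 1_{\mathcal S}\,f\big(V_t^{1/2}(\gamma_t-\gamma_0)\big)\big]\longrightarrow\mathbb P(\mathcal S)\,\mathbb Ef(G). \tag{3.1}
$$

When $\mathbb P(\mathcal S)>0$, this is convergence in distribution under $\mathbb P^*=\mathbb P(\cdot\mid\mathcal S)$.

### 3.2 Asymptotic Properties

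We keep SZH's numbering of the conditions. All proofs are in the Supplementary Materials below.

**Condition 1 (Ergodicity).** For some $t_0\ge1$, almost surely,

$$
\frac{t_0}{t}N_t\to\sum_{r=1}^{t_0}\mathbb E\mu_r,\qquad \frac{t_0}{t}\sum_{r=1}^tI_r\log R_r\to\sum_{r=1}^{t_0}\mathbb E(I_r\log R_r),
$$

the limits being finite.

**Condition 2 (Non-singularity).** For some nonrandom invertible matrices $A_t$, the matrices $W_t=A_t^{-1}V_tA_t^{-T}$ converge in probability to an almost surely positive definite matrix $W$.

We write $a_r=A_t^{-1}g_r$, suppressing the dependence on $t$.

**Condition 3 (Uniform integrability).** The conditional second moments of the vectors $g_r\varepsilon_r$ are termwise uniformly integrable.

**Condition 4 (Lindeberg).** For every $\delta>0$,

$$
L_t(\delta)=\sum_{r=1}^t\mathbb E\big[|a_r\varepsilon_r|^2\,\mathbf 1(|a_r\varepsilon_r|>\delta)\mid\mathcal F_{r-1}\big]\overset{P}{\longrightarrow}0 .
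$$

**Condition 5 (Smoothness).** For every $\delta>0$,

$$
\sup_{|A_t^T(\gamma-\gamma_0)|\le\delta}\big\|A_t^{-1}\{\nabla^2\ell_t(\gamma)+V_t\}A_t^{-T}\big\|\overset{P}{\longrightarrow}0 .
$$

SZH print Condition 4 with $A_t$ transposed, but apply it in the form above. Theorem 1 covers both forms. It follows from the fact that an epidemic cannot persist at a bounded average intensity.

**Lemma 1 (Extinction or growth).** *Almost surely on $\mathcal S$, $N_t/t\to\infty$.*

**Theorem 1 (Theorems 3 and 4 of SZH).** *In model (2.1), Condition 1 implies $\mathbb P(\mathcal S)=0$ and $\omega_1I_0=0$. Hence the following statements hold, vacuously.*

*(a) Under Conditions 1–5, $\hat\gamma_t$ is asymptotically normal on $\mathcal S$.*

*(b) Under Condition 1, $\hat\gamma_t\to\gamma_0$ almost surely on $\mathcal S$. If $\omega_1I_0>0$, the words "on $\mathcal S$" can be omitted.*

Some qualification is needed in (b). If $I_0=0$, then Condition 1 holds, but the data vanish under every parameter and no estimator can be consistent.

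### 3.3 Asymptotic Properties without Ergodicity

From now on we assume $\mathbb P(\mathcal S)>0$. Convergence in probability and in distribution, and the symbols $o_P$ and $O_P$, refer to $\mathbb P^*$. This weakens Conditions 2, 4 and 5.

Condition 4 requires each day to contribute negligibly to the score. For Poisson counts it is enough that each infection does.

**Condition 4′ (Negligible infections).** $\displaystyle\kappa_t=\sum_{r=1}^t\mu_r|a_r|^2\min(1,|a_r|)\overset{P}{\longrightarrow}0$.

**Lemma 2 (Normality of the score).** *Conditions 2 and 4 imply Condition 4′. Under Conditions 2 and 4′, $A_t^{-1}U_t=O_P(1)$ and $V_t^{-1/2}U_t\overset{d}{\to}N(0,\mathbf I)$.*

**Theorem 2 (Normality of a local maximizer).** *Assume Conditions 2 and 5, and either Condition 4 or Condition 4′. There are estimators $\tilde\gamma_t$ that are local maximizers of $\ell_t$ with $\mathbb P^*$-probability tending to one and satisfy $A_t^T(\tilde\gamma_t-\gamma_0)=O_P(1)$. Every sequence of stationary points satisfying this bound is asymptotically normal on $\mathcal S$.*

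Condition 5 describes $\ell_t$ only on shrinking neighborhoods of $\gamma_0$, and consistency alone does not place $\hat\gamma_t$ in them. For the global maximizer we use the following substitute for Condition 1.

**Condition 6 (Stable design).** The covariates are bounded, $\omega_1,\dots,\omega_\eta>0$, and $|\theta_1|<1$ throughout $\Gamma$. Moreover, $\liminf_t\lambda_{\min}(V_t)/N_t>0$ almost surely on $\mathcal S$.

**Theorem 3 (Consistency and normality of the global maximizer).** *Under Condition 6, $\hat\gamma_t\to\gamma_0$ almost surely on $\mathcal S$. If also Condition 2 holds and $\gamma_0$ is interior to $\Gamma$, then $\hat\gamma_t$ is asymptotically normal on $\mathcal S$.*

Theorem 3 assumes none of Conditions 1, 3, 4 and 5. It needs no separate identifiability assumption, because the autoregression turns information at $\gamma_0$ into separation over all of $\Gamma$.

## 4. Application to a Growing Epidemic

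We check that the hypotheses of Section 3.3 can be met. Take $\eta=1$, $\omega_1=1$, $I_0=1$, $R_0=e^2$, $Z_r=\mathbf 1(3\text{ divides }r)$ and $\gamma_0=(1,1,0)$. Let $\Gamma$ be the closed ball of radius $1/2$ about $\gamma_0$. Then $R_r\in\{e,e^2\}$, and $g_r$ cycles through the basis $(0,1,2)$, $(0,1,1)$, $(1,1,1)$.

Put $m_t=R_1\cdots R_t$. The martingale $w_t=I_t/m_t$ has increments of conditional variance $w_{t-1}/m_t$. It therefore converges almost surely and in $L^2$ to some $w$ with $\mathbb Ew=1$, so $\mathbb P(\mathcal S)>0$. Also,

$$
\operatorname{Var}(w\mid\mathcal F_t)=w_t\sum_{r>t}m_r^{-1}\le w_t/m_t ,
$$

and Chebyshev's inequality gives $\mathbb P(w=0\mid\mathcal F_t)\le1/I_t$. The left side tends to $\mathbf 1(w=0)$, and $I_t$ is unbounded on $\mathcal S$ by Lemma 1. Thus $w>0$ almost surely on $\mathcal S$.

For $t\ge3$, let $A_t=(\sum_{r\le t}m_rg_rg_r^T)^{1/2}$. All eigenvalues of $A_t^2$ have order $m_t$. Since $\mu_r/m_r\to w$, we have $V_t=wA_t^2+o(m_t)$ and $N_t=O(m_t)$. Hence Conditions 2 and 6 hold with $W=w\mathbf I$, and Theorem 3 applies. Step 4 of its proof also yields Conditions 4′ and 5, so Theorem 2 applies too.

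Condition 4 fails here, because $L_t(\delta)\ge\mu_t|a_t|^2-\delta^2$ and $\liminf_t\mu_t|a_t|^2>0$ on $\mathcal S$. The last day carries a non-vanishing share of the information.

## 5. Discussion

With a finite infectious period and no imported cases, a Poisson TSI epidemic either ends or has average intensity tending to infinity. This fact proves SZH's normality theorem and shows why its ergodicity condition should be replaced. Theorems 2 and 3 retain the limit law for surviving epidemics, including the exponentially growing one of Section 4.

These two theorems have limits. Theorem 2 does not identify the local maximizer with the global one, and Theorem 3 requires Condition 6. Both use the Poisson law, whereas the quasi-score approach of Shi and others (2022) allows other count distributions. We have not considered unknown $\omega$ and $\tilde\omega$, or the convergence of SZH's Monte Carlo EM algorithm.

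## Supplementary Materials: Detailed Proofs

The proofs use two standard martingale facts. First, the sum of the first $t$ terms of a uniformly bounded martingale difference sequence is almost surely $o(t)$. Second, if $Y$ is bounded and $\mathcal F_\infty$-measurable, then $\mathbb E(Y\mid\mathcal F_m)\to Y$ almost surely and in $L^1$.

### Proof of Lemma 1

Let $\chi_{j,r}$ indicate that $r>j$ and that the $j$ days preceding day $r$ have no infections. Put $n_j(t)=\sum_{r=1}^t\chi_{j,r}$, so that $n_0(t)=t$.

By (2.2) at $z=0$, we have $\mathbb E(\chi_{j+1,r+1}\mid\mathcal F_{r-1})=\chi_{j,r}e^{-\mu_r}$. The first martingale fact and Jensen's inequality give, almost surely and whenever $n_j(t)>0$,

$$
n_{j+1}(t)=\sum_{r=1}^t\chi_{j,r}e^{-\mu_r}+o(t)\ \ge\ n_j(t)\,e^{-N_t/n_j(t)}+o(t).
$$

Suppose that $N_t/t$ is bounded along a subsequence. By induction on $j$, $\liminf n_j(t)/t>0$ along that subsequence for every $j$. Taking $j=\eta$ produces $\eta$ consecutive days without infections. After those days $\Lambda_r$ and $I_r$ vanish forever, so the path is not in $\mathcal S$. ∎

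### Proof of Theorem 1

Under Condition 1, $N_t/t$ has a finite limit, so $\mathbb P(\mathcal S)=0$ by Lemma 1. Both sides of (3.1) are then zero, which proves (a). The first claim of (b) also follows.

Since extinction is certain, $N_t$ is eventually constant. Condition 1 now gives

$$
0=\sum_{r\le t_0}\mathbb E\mu_r\ge\mathbb E(R_1\omega_1I_0).
$$

Hence $\omega_1I_0=0$, which proves the rest of (b). ∎

### Proof of Lemma 2

*Step 1: Conditions 2 and 4 imply Condition 4′.* If $|\varepsilon_r|<1/2$, then $I_r$ is the integer nearest to $\mu_r$, so $|\varepsilon_r|\le\mu_r$ and $\varepsilon_r^2\le\mu_r/2$. Since $\varepsilon_r$ has conditional variance $\mu_r$,

$$
\mathbb E[\varepsilon_r^2\,\mathbf 1(|\varepsilon_r|\ge1/2)\mid\mathcal F_{r-1}]\ge\mu_r/2 .
$$

Splitting the sum $\kappa_t$ according to whether $|a_r|\le2\delta$ gives $\kappa_t\le2\delta\operatorname{tr}W_t+2L_t(\delta)$. Let $t\to\infty$ and then $\delta\to0$.

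*Step 2: the limit of $X_t=A_t^{-1}U_t$.* Fix a vector $u$, an integer $m$ and a number $K>0$, and put $b_r=u^Ta_r$. Let $J$ be the set of days $r\in(m,t]$ with $\sum_{j\le r}\mu_jb_j^2\le K$, and define

$$
M_t=\prod_{r\in J}\exp\{ib_rI_r-\mu_r(e^{ib_r}-1)\}.
$$

The event $\{r\in J\}$ belongs to $\mathcal F_{r-1}$. Hence the bound $1-\cos b\le b^2/2$ and (2.2) give

$$
|M_t|\le e^{K/2},\qquad\mathbb E(M_t\mid\mathcal F_m)=1 .
$$

The first $m$ days contribute $o_P(1)$ to $X_t$ and $W_t$. Indeed, for fixed $r$, Condition 4′ forces $a_r\to0$ in probability on $\{\mu_r>0\}$, while $\varepsilon_r=0$ on $\{\mu_r=0\}$. Since $|e^{ib}-1-ib+b^2/2|\le b^2\min(1,|b|)$, Conditions 2 and 4′ give

$$
M_t=\exp\{iu^TX_t+u^TWu/2+o_P(1)\}\quad\text{on }\mathcal S\cap\{u^TWu<K\}.
$$

Let $Y$ be bounded, $\mathcal F_\infty$-measurable and zero off this event, and put $Y'=Ye^{-u^TWu/2}$. By bounded convergence, $\mathbb E(Ye^{iu^TX_t})-\mathbb E(Y'M_t)\to0$. Moreover,

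$$
|\mathbb E(Y'M_t)-\mathbb EY'|=\big|\mathbb E[\{Y'-\mathbb E(Y'\mid\mathcal F_m)\}M_t]\big|\le e^{K/2}\,\mathbb E|Y'-\mathbb E(Y'\mid\mathcal F_m)| .
$$

Letting $t\to\infty$ and then $m\to\infty$ yields

$$
\mathbb E(Ye^{iu^TX_t})\to\mathbb E(Ye^{-u^TWu/2}).
$$

Letting $K\to\infty$ extends this to $Y=\mathbf 1_{\mathcal S}f(W)$ for every bounded continuous $f$. Since $W_t\to W$ in probability,

$$
(X_t,W_t)\overset{d}{\longrightarrow}(W^{1/2}G,W),\qquad G\text{ independent of }W. \tag{S.1}
$$

In particular, $X_t=O_P(1)$.

*Step 3: normalization by $V_t^{-1/2}$.* For a positive definite matrix $w$, put $F_t(w)=(A_twA_t^T)^{1/2}A_t^{-T}$. Then

$$
F_t(w)^TF_t(w)=w,\qquad V_t^{-1/2}U_t=F_t(W_t)W_t^{-1}X_t , \tag{S.2}
$$

where the inverses exist with probability tending to one.

We show that the maps $F_t$ are locally equicontinuous. Let $P=(A_twA_t^T)^{1/2}$ and $Q=(A_tvA_t^T)^{1/2}$. If $Px=\lambda x$, $Qy=\nu y$ and $s=\lambda/\nu$, then

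$$
x^T(PQ^{-1}-\mathbf I)y=(s-1)x^Ty,\qquad x^T(PQ^{-1}-P^{-1}Q)y=(s-s^{-1})x^Ty .
$$

Since $|s-1|\le|s-s^{-1}|$, summing squares over orthonormal eigenbases gives

$$
\|PQ^{-1}-\mathbf I\|_F\le\|P^{-1}(P^2-Q^2)Q^{-1}\|_F=\|F_t(w)^{-T}(w-v)F_t(v)^{-1}\|_F .
$$

Also $F_t(w)-F_t(v)=(PQ^{-1}-\mathbf I)F_t(v)$, so (S.2) yields a bound free of $t$:

$$
\|F_t(w)-F_t(v)\|\le\big(\|w^{-1}\|\,\|v^{-1}\|\,\|v\|\big)^{1/2}\|w-v\|_F .
$$

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $F_t$ converges locally uniformly to a continuous $F$ with $F(w)^TF(w)=w$. Along it, (S.1) and (S.2) give $V_t^{-1/2}U_t\overset{d}{\to}F(W)W^{-1/2}G$. The matrix $F(W)W^{-1/2}$ is orthogonal and independent of $G$, so this limit is always $N(0,\mathbf I)$. ∎

### Proof of Theorem 2

Put $q_t(h)=\ell_t(\gamma_0+A_t^{-T}h)-\ell_t(\gamma_0)$. By Lemma 2, $\nabla q_t(0)=X_t=O_P(1)$. By Conditions 2 and 5, uniformly on every fixed ball,

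$$
\nabla^2q_t(h)=-W+o_P(1),\qquad q_t(h)=h^TX_t-\tfrac12h^TWh+o_P(1).
$$

Given $\alpha>0$, choose $\delta$ with $\limsup_t\mathbb P^*\{|X_t|\ge\delta\lambda_{\min}(W)/4\}<\alpha$. For large $t$, with probability at least $1-\alpha$, the function $q_t$ is strictly concave on $\{|h|\le\delta\}$ and negative on its boundary. Since $q_t(0)=0$, it then has exactly one stationary point in the ball, and that point is a local maximizer. As $\alpha$ is arbitrary, the stationary point of least norm provides the required estimator.

Now let $h_t=A_t^T(\tilde\gamma_t-\gamma_0)=O_P(1)$ be any sequence of stationary points of $q_t$. Then $0=\nabla q_t(h_t)=X_t-W_th_t+o_P(1)$. By (S.2), $\|F_t(W_t)\|=\|W_t\|^{1/2}=O_P(1)$, and

$$
V_t^{1/2}(\tilde\gamma_t-\gamma_0)=F_t(W_t)h_t=V_t^{-1/2}U_t+o_P(1).
$$

Lemma 2 completes the proof. ∎

### Proof of Theorem 3

By compactness, $|\theta_1|\le\rho$ on $\Gamma$ for some $\rho\in[1/2,1)$. Hence

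$$
y_r(\gamma)=\log R_r(\gamma)=\theta_1^r\log R_0+\sum_{j=0}^{r-1}\theta_1^j(Z_{r-j}^T\beta+\theta_0)
$$

and its first two derivatives are bounded uniformly in $r$ and $\gamma\in\Gamma$. Below, $c$ and $C$ are positive constants that may depend on the sample path, but not on $r$, $j$, $t$ or $\gamma$.

*Step 1: the residuals are small.* Put $B_t=\sum_{r\le t}|\varepsilon_r|$. For $0<\lambda\le1$, (2.2) at $z=e^{\pm\lambda}$ gives $\mathbb E(e^{\lambda|\varepsilon_r|}\mid\mathcal F_{r-1})\le2e^{\lambda^2\mu_r}$. Thus $\mathbb Ee^{\lambda B_t-\lambda^2N_t}\le2^t$, and by Markov's inequality

$$
\mathbb P(B_t>\lambda N_t+t/\lambda)\le(2/e)^t .
$$

Since $\lambda$ is arbitrary, the Borel–Cantelli lemma and Lemma 1 show that $B_t=o(N_t)$ almost surely on $\mathcal S$.

*Step 2: separation.* Let $\Delta=\gamma-\gamma_0$, $u_r=g_r^T\Delta$ and $d_r=y_r(\gamma)-y_r(\gamma_0)$, with $u_r=d_r=0$ for $r\le0$. Let $\theta_1^*$ be the true value of $\theta_1$, and put $x_r=(Z_r^T,1,y_{r-1}(\gamma_0))^T$. The autoregression gives the exact recursions

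$$
d_r=\theta_1d_{r-1}+x_r^T\Delta,\qquad u_r=\theta_1^*u_{r-1}+x_r^T\Delta .
$$

The first shows that $|d_r|\le C|\Delta|$. Subtracting and solving gives

$$
u_r=d_r+(\theta_1^*-\theta_1)\sum_{j\ge1}(\theta_1^*)^{j-1}d_{r-j},
$$

so $u_r^2\le C\sum_{j\ge0}\rho^jd_{r-j}^2$ by the Cauchy–Schwarz inequality.

Because the weights are positive, $\Lambda_{r+1}\le C(I_r+\Lambda_r)$, and hence $\mu_{r+1}\le C(\mu_r+|\varepsilon_r|)$. The sums $D_j=\sum_{r=1}^t\mu_rd_{r-j}^2$ therefore satisfy

$$
D_{j+1}\le C(D_j+|\Delta|^2B_t),\qquad D_j\le C|\Delta|^2N_t .
$$

Fix an integer $k$. Bounding $D_j$ by the first inequality for $j\le k$ and by the second for $j>k$, we obtain

$$
\lambda_{\min}(V_t)|\Delta|^2\le\sum_{r=1}^t\mu_ru_r^2\le C\sum_{j\ge0}\rho^jD_j\le C_k(D_0+|\Delta|^2B_t)+C\rho^k|\Delta|^2N_t ,
$$

where only $C_k$ depends on $k$. By Condition 6, the left side absorbs the last term when $k$ is large. Step 1 then shows that, almost surely on $\mathcal S$, $D_0\ge cN_t|\Delta|^2$ for all large $t$ and all $\gamma\in\Gamma$.

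*Step 3: consistency.* Since $d_r$ is bounded, $e^{d_r}-1-d_r\ge cd_r^2$. Hence

$$
\ell_t(\gamma)-\ell_t(\gamma_0)=\sum_{r=1}^td_r\varepsilon_r-\sum_{r=1}^t\mu_r(e^{d_r}-1-d_r)\le C|\Delta|B_t-cN_t|\Delta|^2 .
$$

The left side is nonnegative at $\hat\gamma_t$. Thus $|\hat\gamma_t-\gamma_0|\le CB_t/N_t\to0$ almost surely on $\mathcal S$.

*Step 4: normality.* Conditions 2 and 6 give

$$
\|A_t^{-1}\|^2\le\|W_t\|/\lambda_{\min}(V_t)=O_P(1)/N_t=o_P(1).
$$

Hence $\kappa_t\le C\|A_t^{-1}\|\operatorname{tr}W_t=o_P(1)$, which is Condition 4′. Next,

$$
\nabla^2\ell_t(\gamma)=\sum_{r=1}^t\big\{(I_r-\mu_re^{d_r})\nabla^2y_r(\gamma)-\mu_re^{d_r}\nabla y_r(\gamma)\nabla y_r(\gamma)^T\big\}.
$$

On a ball about $\gamma_0$ contained in $\Gamma$, the derivative bounds give

$$
\|\nabla^2\ell_t(\gamma)+V_t\|\le C(B_t+N_t|\Delta|).
$$

Almost surely on $\mathcal S$, $\hat\gamma_t$ eventually lies inside this ball, and then $\nabla\ell_t(\hat\gamma_t)=0$. Integrating the Hessian along the segment from $\gamma_0$ to $\hat\gamma_t$ gives $U_t=\{V_t+o(N_t)\}(\hat\gamma_t-\gamma_0)$. Since $\|V_t^{-1}\|=O(1/N_t)$,

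$$
V_t^{-1/2}U_t=\{\mathbf I+o(1)\}\,V_t^{1/2}(\hat\gamma_t-\gamma_0).
$$

Lemma 2 completes the proof. ∎
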